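# Proximal-Point Methods with Variable Bregman Distances: Optimal Rates in Bochner Spaces and a Characterization of UMD Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast Bregman resolvents can solve a consistent system of equilibrium problems and maximal monotone operators in a reflexive Banach space $E$, when a new Legendre function may be chosen at every call and only the calls are counted. Let $\tau_N(E)$ be the constant that compares tangent $E$-valued martingales of length $N$. We construct a method whose averaged iterates have residuals $O(\tau_N(E)/N)$ after $N$ calls to each operator. In $L^2([0,1];E)$, no deterministic method improves this worst-case bound by more than an absolute factor, even for two convex sets. Hence the Hilbert space rate $O(1/N)$ is attainable in $L^2([0,1];E)$ if and only if $E$ is a UMD space. For two operators in $L^p$, $1<p<\infty$, we give an explicit method with this rate. Every rate $N^{-\theta}$, $0<\theta<1$, is the optimal one for two sets in some uniformly convex and uniformly smooth space.

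**Key–Words:** Equilibrium problem, maximal monotone operator, Bregman distance, Legendre function, oracle complexity, tangent martingale, UMD space.

## 1 Introduction

Many problems in optimization and equilibrium theory consist of several monotone pieces, each of which is tractable on its own. Proximal methods treat the pieces separately, through their resolvents. In a Banach space a resolvent depends on the choice of a Bregman distance, and it is natural to ask what the best choices can achieve.

Throughout, $E\ne\{0\}$ is a real reflexive Banach space with dual $E^*$. We write $L^2(E)$ for $L^2([0,1];E)$, which is reflexive with dual $L^2(E^*)$. Given maximal monotone operators $M_i:E\to2^{E^*}$, we consider the following system:

Find $x\in E$ such that
$$0\in M_i(x),\qquad i=1,\dots,m. \tag{1}$$

This includes the systems of generalized mixed equilibrium problems studied by Chen, Wan, Cho and Chang [9]. Such a problem asks for $x\in C$ with
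$$\Gamma(x,y):=H(x,y)+\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)\ge0\quad\forall y\in C.$$
Under the hypotheses of [9, Proposition 22], the operator defined on $C$ by
$$M(x)=\{x^*:\Gamma(x,y)\ge\langle x^*,y-x\rangle\ \ \forall y\in C\}$$
is maximal monotone and has the same solutions and resolvents (see [1]).

If $m=2$ and the operators are the normal cones of closed convex sets $S_+$ and $S_-$, then (1) becomes the feasibility problem treated by Bregman [3]:

Find
$$x\in S_+\cap S_-. \tag{2}$$

Building on the proximal point algorithm [26], Reich and Sabach [24] and the authors of [9] proved strong convergence of hybrid methods for (1) with one fixed Legendre function. These theorems give no rate. Methods in which the Legendre function changes from step to step were developed in [5, 10, 22].

In Hilbert spaces, splitting methods of Douglas–Rachford type have the ergodic rate $O(1/N)$ [16], and lower bounds for Euclidean proximal oracles are known [29]. The Bregman version of this rate in [8] uses strongly convex functions of both the primal and the dual variable. For (2) these variables lie in $E$ and $E^*$. By Kwapień's theorem [18], such a pair of functions, bounded on balls, exists only when $E$ is isomorphic to a Hilbert space. Sherman [27] avoided a similar obstruction for bilinear $\ell^\infty$–$\ell^1$ games by using a joint regularizer, with a factor logarithmic in the dimension.

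Our purpose is to find the best rate that arbitrary Bregman distances allow. Let $\operatorname{err}_N(E)$ be the optimal worst-case distance to the two sets in (2) that a deterministic method can guarantee after $2N$ Bregman projections, when the sets meet in the unit ball. The method may choose each Bregman distance freely. We prove that
$$\frac{\tau_N(E)}{288\,N}\le \operatorname{err}_N(L^2(E))\le\frac{10\,\tau_N(E)}{N}, \tag{3}$$
where $\tau_N(E)$ is the martingale constant of Definition 4. The upper bound also holds in $E$ itself, and it extends to (1) with mean-square estimates independent of $m$.

Consequently, the rate $O(1/N)$ is available in every UMD space, and its availability in $L^2(E)$ characterizes the UMD property of $E$. To our knowledge the rate is new even in $L^p$, $p\neq2$. There our method for two operators is explicit. In a general space we make no claim about the cost of constructing the Legendre functions.

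The link with martingales comes from cyclic monotonicity. Permuting the values of a martingale increment produces exactly the sums that occur in Rockafellar's description of subdifferentials [25]. We combine his construction with Burkholder's method of special functions [7] and with affine functions of the kind used in projective splitting [10, 14]. The lower bound uses a resisting oracle in the sense of [21]. In online learning, martingale type was connected with mirror descent in [28], and the UMD property with adaptive regret bounds in [15].

## 2 Preliminaries

For $z=(x,y)\in E\times E^*$ put $\|z\|^2=\|x\|^2+\|y\|^2$. We write $\operatorname{avg}_i$ for $\frac1m\sum_{i=1}^m$. The $\varepsilon$-enlargement [6] of a maximal monotone operator $M$ is
$$M^\varepsilon(a)=\{u\in E^*:\langle u-v^*,a-v\rangle\ge-\varepsilon\ \ \forall\,(v,v^*)\in\operatorname{Graph}(M)\}.$$

**Definition 1** A *kernel* is a function $f:E\to\mathbb R$ that is strictly convex, Gâteaux differentiable and bounded on bounded sets, with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It is *regular* if it is also uniformly convex and uniformly Fréchet differentiable on bounded sets.

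**Remark 2** Kernels are Legendre functions, and regular kernels satisfy the standing hypotheses of [9]. If $M$ is maximal monotone, then $\nabla f+M$ is injective and onto (see [2]). We put
$$R_M[f]=(\nabla f+M)^{-1}(0).$$
This is the value of the Bregman resolvent $\operatorname{Res}^f_M=(\nabla f+M)^{-1}\circ\nabla f$ at the minimizer of $f$. Conversely,
$$\operatorname{Res}^f_{\lambda M}(x)=R_M[\lambda^{-1}D_f(\cdot,x)],$$
where $D_f$ is the Bregman distance. If $M$ is the normal cone of $S$, then $R_M[f]$ is the minimizer of $f$ on $S$.

**Definition 3** A *method* for (2) is a deterministic rule of the following kind. At each call it chooses a sign $\sigma$ and a kernel $f$, depending on the earlier answers, and receives the minimizer of $f$ on $S_\sigma$. After at most $2N$ calls it returns a point $\hat x$. We define
$$\operatorname{err}_N(E)=\inf_{\text{methods}}\ \sup_{(S_+,S_-)}\ \max_{\sigma}\operatorname{dist}(\hat x,S_\sigma),$$
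where the supremum is over pairs of closed convex sets having a common point of norm at most $1$.

**Definition 4** A *tree of height $n$* is a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$ on a finite probability space such that $\mathcal F_0$ is trivial and each atom of $\mathcal F_{k-1}$ splits into equally likely atoms of $\mathcal F_k$, its *children*. A *shuffle* $O_k$ is given by a permutation of the children of each atom of $\mathcal F_{k-1}$. It acts on $\mathcal F_k$-measurable functions by permuting their values.

Let $\tau_n(E)$ be the least constant such that
$$\Big\|\sum_{k=1}^nO_kd_k\Big\|_2\le\tau_n(E)\Big\|\sum_{k=1}^nd_k\Big\|_2$$
for all trees of height $n$, all shuffles and all $E$-valued martingale differences $d_1,\dots,d_n$. Here $\|X\|_2^2=\mathbb E\|X\|^2$.

**Remark 5** The sequence $\tau_n(E)$ is nondecreasing and $1\le\tau_n(E)\le2n$. It equals $1$ in Hilbert spaces. Fubini's theorem gives $\tau_n(L^2(E))=\tau_n(E)$.

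Recall that $E$ is a *UMD space*, with constant $\beta$, if $\|\sum\pm d_k\|_2\le\beta\|\sum d_k\|_2$ for all finite $E$-valued martingale difference sequences and all signs. UMD spaces are superreflexive. They include the Lebesgue, Sobolev and Schatten spaces of exponent $1<p<\infty$ [17].

**Lemma 6** ([17, Sections 4.2 and 4.4], [19]) *The sequence $\tau_n(E)$ is bounded if and only if $E$ is a UMD space. In that case $\tau_n(E)\le\beta^2$.*

Indeed, $O_kd_k$ and $d_k$ have the same conditional law given $\mathcal F_{k-1}$, so the two sequences are tangent. The bound $\beta^2$ is the tangency inequality of Hitczenko and McConnell. Conversely, the shuffles of a dyadic tree include all changes of sign, and dyadic martingales suffice to test the UMD property.

**Lemma 7** (Lyapunov; see [13]) *Let $P\subset[0,1]$ be measurable, let $\mathcal T\subset L^1(P)$ be finite and let $s\ge1$. Then $P$ has a measurable partition $P_1,\dots,P_s$ such that $\int_{P_j}\phi=\frac1s\int_P\phi$ for all $j$ and all $\phi\in\mathcal T$.*

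The next result supplies the kernels.

**Proposition 8** *Let $h:E\times E^*\to\mathbb R$ be bounded above on bounded sets. Suppose that*
$$\sum_{t=0}^s\langle y_t,x_{t+1}-x_t\rangle\le\sum_{t=0}^sh(x_t,y_t) \tag{4}$$
*for all finite families with $x_{s+1}=x_0$. Then for every $\varepsilon>0$ there is a kernel $f$ such that*
$$\langle\nabla f(a)-y,x-a\rangle\le h(x,y)+\varepsilon\|(x,y)\|^2\qquad\forall a,x\in E,\ y\in E^*.$$
*If $E$ is superreflexive, $f$ can be taken regular.*

**Proof:** Following [25], define
$$\psi(x)=\sup\sum_{t=0}^s\big[\langle y_t,x_{t+1}-x_t\rangle-h(x_t,y_t)\big],$$
where the supremum is over all chains with $x_0=0$ and $x_{s+1}=x$. This is a supremum of continuous affine functions, and $\psi(0)\le0$ by (4). Prolonging a chain gives
$$\psi(x')\ge\psi(x)+\langle y,x'-x\rangle-h(x,y).$$
Taking $x'=0$ and $y=0$ shows that $\psi(x)\le h(x,0)$. Thus $\psi$ is bounded on bounded sets. Optimizing over $x'$ yields
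$$\psi(x)+\psi^*(y)-\langle y,x\rangle\le h(x,y).$$

Choose an equivalent norm $|\cdot|$ that is strictly convex and smooth, and uniformly so if $E$ is superreflexive [12]. Put $q=\frac12|\cdot|^2$ and, for $\delta>0$,
$$\psi_\delta(x)=\min_v\{\psi(v)+q(x-v)/\delta\},\qquad f=\psi_\delta+\delta q.$$
The minimizer $v$ stays bounded when $x$ does. The symmetric second differences of $\psi_\delta$ at $x$ are at most those of $q/\delta$ at $x-v$. Hence $\psi_\delta$ inherits the smoothness of $q$. It follows that $f$ is a kernel, and a regular one in the superreflexive case.

Moreover, $f\le\psi+\delta q$ and $f^*\le\psi_\delta^*=\psi^*+\delta q^*$. Finally,
$$\langle\nabla f(a)-y,x-a\rangle\le f(x)-f(a)+\langle y,a-x\rangle\le f(x)+f^*(y)-\langle y,x\rangle.$$
The assertion follows for small $\delta$. □

**Proposition 9** *Let $N\ge1$ and $\tau=\tau_N(E)$. There are functions $B_0,\dots,B_N$ on $E\times E^*$ with $0\le B_j(z)\le4\tau\|z\|^2$ and the following property. If $j\geq1$, the points $z_t=(x_t,y_t)$, $0\le t\le s$, have mean $z$, and $x_{s+1}=x_0$, then*
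$$\sum_{t=0}^sB_{j-1}(z_t)\ge(s+1)B_j(z)+2\Big|\sum_{t=0}^s\langle y_t,x_{t+1}-x_t\rangle\Big|. \tag{5}$$

**Proof:** Consider a martingale $Z_k=(X_k,Y_k)$ on a tree of height $j\le N$, with $Z_0=z$, together with shuffles $O_k$. Write $d_k=X_k-X_{k-1}$ and
$$G=\sum_{k=1}^j\mathbb E\,\Big|\mathbb E\big[\langle Y_k,O_kd_k-d_k\rangle\mid\mathcal F_{k-1}\big]\Big|.$$
Let $B_j(z)$ be the infimum of $4\tau\,\mathbb E\|Z_j\|^2-2G$ over all these data. The constant martingale gives the upper bound for $B_j$.

For the lower bound, let $O_k^+$ equal $O_k$ on those atoms of $\mathcal F_{k-1}$ where the conditional expectation above is nonnegative, and the identity on the others. Define $O_k^-$ with the two roles exchanged. Then
$$G=\mathbb E\Big\langle Y_j,\sum_kO_k^+d_k-\sum_kO_k^-d_k\Big\rangle.$$
Therefore
$$G\le2\tau\|Y_j\|_2\|X_j-X_0\|_2\le4\tau\|Y_j\|_2\|X_j\|_2\le2\tau\,\mathbb E\|Z_j\|^2,$$
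and $B_j\ge0$.

To obtain (5), let the first step go from $z$ to the points $z_t$ with equal probabilities, and shuffle them cyclically. Then continue from each $z_t$ with data that nearly attain $B_{j-1}(z_t)$. □

## 3 Main results

We first construct a method for (1), and then prove a matching lower bound in $L^2(E)$. The starting point is the origin; any other starting point is handled by translation.

**Algorithm 10** (Proximal-point method with variable kernels)

*Step 1.* Fix $N\ge1$ and $\lambda>0$. Put $L_0^i=0$ for $i=1,\dots,m$, and $n=1$.

*Step 2.* For each $i$, define a function of $z=(x,y)$ by
$$h_n^i(z)=\tfrac12\Big(B_{N-n}(z)+\tfrac{n-1}N\|z\|^2+L_{n-1}^i(z)\Big).$$
Choose kernels $f_n^i$ and $g_n^i$ such that, for all $a,b\in E$ and all $z$,
$$\begin{aligned}
\langle\nabla f_n^i(a)-y,x-a\rangle&\le h_n^i(z)+\tfrac1{2N}\|z\|^2,\\
\langle\nabla g_n^i(b)+y,x-b\rangle&\le h_n^i(z)+\tfrac1{2N}\|z\|^2.
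\end{aligned}\tag{6}$$
Compute
$$a_n^i=R_{\lambda M_i}[f_n^i],\qquad u_n^i=-\nabla f_n^i(a_n^i),\qquad b_n=\operatorname{argmin}\sum_ig_n^i,$$
and update the affine function
$$L_n^i(z)=L_{n-1}^i(z)+\langle u_n^i,x-a_n^i\rangle+\langle\nabla g_n^i(b_n),b_n-x\rangle+\langle y,b_n-a_n^i\rangle.$$

*Step 3.* If $n<N$, increase $n$ by one and repeat Step 2. Otherwise return
$$\bar b=\frac1N\sum_nb_n,\qquad\bar a^i=\frac1N\sum_na_n^i,$$
$$\bar u^i=\frac1{\lambda N}\sum_nu_n^i,\qquad\varepsilon_i=\frac1{\lambda N}\sum_n\langle u_n^i,a_n^i-\bar a^i\rangle.$$

The algorithm makes $N$ resolvent calls to each operator.

**Theorem 11** *Let $E$ be reflexive and let (1) have a solution $x^\dagger$. Put $r=\|x^\dagger\|$ and $K=5\tau_N(E)$. Algorithm 10 is well defined, and its kernels can be taken regular if $E$ is superreflexive. Its output satisfies $\bar u^i\in M_i^{\varepsilon_i}(\bar a^i)$ with $\varepsilon_i\ge0$, and*
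$$\big(\operatorname{avg}_i\|\bar a^i-\bar b\|^2\big)^{1/2}\le\frac{2Kr}N, \tag{7}$$
$$\big(\operatorname{avg}_i\|\bar u^i\|^2\big)^{1/2}\le\frac{7Kr}\lambda,\qquad\operatorname{avg}_i\varepsilon_i\le\frac{36K^2r^2}\lambda. \tag{8}$$
*Moreover, $\|\bar b-x^\dagger\|\le7Kr$. For $\lambda\ge KN$, all three residuals in (7) and (8) are $O(\tau_N(E)/N)$.*

**Proof:** We divide the argument into four claims.

**Claim I.** *The kernels exist, and $L_n^i(z)\ge-K\|z\|^2$ for $0\le n\le N$.*

Omit the index $i$ and put
$$H_n=B_{N-n}+\tfrac nN\|\cdot\|^2+L_n.$$
Then $H_0\ge0$. Suppose that $H_{n-1}\ge0$. For a family $(z_t)$ with mean $z$, inequality (5) and the convexity of $\|\cdot\|^2$ give
$$\sum_th_n(z_t)\ge\frac{s+1}2H_{n-1}(z)+\Big|\sum_t\langle y_t,x_{t+1}-x_t\rangle\Big|.$$
Thus both $h_n(x,y)$ and $h_n(x,-y)$ satisfy (4), and Proposition 8 provides kernels satisfying (6).

At $a=a_n$ and $b=b_n$, the left sides of (6) add up to $L_{n-1}-L_n$. Hence
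$$H_n=2h_n+\tfrac1N\|\cdot\|^2+L_n-L_{n-1}\ge0.$$
The claim follows because $B_{N-n}+\frac nN\|\cdot\|^2\le K\|\cdot\|^2$.

**Claim II.** *Inequality (7) holds.*

Apply Claim I with a common $x$, optimize over $y$ separately for each $i$, and average. Since $\sum_i\nabla g_n^i(b_n)=0$, we obtain
$$\operatorname{avg}_i\sum_{n=1}^N\langle u_n^i,a_n^i-x\rangle+\frac{N^2}{4K}\operatorname{avg}_i\|\bar a^i-\bar b\|^2\le K\|x\|^2. \tag{9}$$
As $u_n^i\in\lambda M_i(a_n^i)$ and $0\in M_i(x^\dagger)$, monotonicity gives
$$\langle u_n^i,a_n^i-x^\dagger\rangle\ge0. \tag{10}$$
Now take $x=x^\dagger$ in (9).

**Claim III.** *For every $n$,*
$$\operatorname{avg}_i\|a_n^i-x^\dagger\|^2\le20K^2r^2,\qquad\operatorname{avg}_i\|u_n^i\|^2\le48K^2r^2.$$

Put $c_i=L_{n-1}^i(0)$. By (10), $\operatorname{avg}_iL_{n-1}^i(x^\dagger,0)\le0$. Since
$$c_i=2L_{n-1}^i(x^\dagger,0)-L_{n-1}^i(2x^\dagger,0),$$
Claim I gives $\operatorname{avg}_ic_i\le4Kr^2$.

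Similarly, $L_{n-1}^i(z)=2c_i-L_{n-1}^i(-z)\le2c_i+K\|z\|^2$. The first inequality of (6) therefore implies
$$\langle u_n^i+y,a_n^i-x\rangle\le K\|z\|^2+c_i.$$
Taking $x=x^\dagger$, using (10) and optimizing over $y$, we get
$$\|a_n^i-x^\dagger\|^2\le4K(Kr^2+c_i).$$
Taking $y=0$, using (10) and optimizing over $x$, we get
$$\frac{\|u_n^i\|^2}{4K}\le c_i+r\|u_n^i\|\le c_i+2Kr^2+\frac{\|u_n^i\|^2}{8K}.$$
Averaging over $i$ proves the claim.

**Claim IV.** *The remaining assertions hold.*

Let $v^*\in M_i(v)$. Averaging the inequalities $\langle\lambda^{-1}u_n^i-v^*,a_n^i-v\rangle\ge0$ over $n$ gives
$$\langle\bar u^i-v^*,\bar a^i-v\rangle\ge-\varepsilon_i.$$
Also $2\lambda N^2\varepsilon_i=\sum_{n,k}\langle u_n^i-u_k^i,a_n^i-a_k^i\rangle\ge0$.

The first bound in (8) follows from Claim III. The second follows from (9), Claim III, the Cauchy–Schwarz inequality and the identity
$$\varepsilon_i=\frac1{\lambda N}\sum_n\langle u_n^i,a_n^i-x^\dagger\rangle+\langle\bar u^i,x^\dagger-\bar a^i\rangle.$$
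Finally, (7) and Claim III give $\|\bar b-x^\dagger\|\le2Kr+5Kr$. □

The following theorem is our main result.

**Theorem 12** *Let $E$ be reflexive and $N\ge1$. Then $\operatorname{err}_N(E)\le10\tau_N(E)/N$, and*
$$\frac{\tau_N(E)}{288\,N}\le\operatorname{err}_N(L^2(E))\le\frac{10\,\tau_N(E)}N.$$
*The lower bound holds even if both sets are known to be polytopes.*

**Proof:** Apply Algorithm 10 to the two normal cones. Then $\bar a^1\in S_+$ and $\bar a^2\in S_-$. By (7), their midpoint is within $10\tau_N(E)/N$ of both sets. Together with Remark 5, this proves the upper bounds.

For the lower bound put $\tau=\tau_N(E)$ and $\eta=\tau/(48N)\le1$, and fix a method on $L^2(E)$. By homogeneity, it suffices to find two polytopes with a common point of norm at most $2$ on which its error is at least $\eta/3$.

**Claim I.** *For some finite set $\Omega$, the tree $\Omega^N$ with uniform measure carries $E$-valued martingale differences $(d_k)$ and $(e_k)$, shuffles $O_k$, and an $E^*$-valued function $\zeta$ such that*
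$$\Big\|\sum_kd_k\Big\|_2=\|\zeta\|_2=1,\qquad d_k=2e_k-\tfrac12O_ke_k,$$
*and the numbers $c_k=\mathbb E\langle\zeta,e_k-\frac12d_k\rangle$ satisfy $\sum_kc_k\ge3N\eta$.*

Choose normalized $d_k$ and $\zeta$, and shuffles $O_k$, with $\mathbb E\langle\zeta,\sum O_kd_k\rangle\ge5\tau/6$. By repeating children we may assume that the tree is $\Omega^N$. Put
$$e_k=\frac12\sum_{j\ge0}4^{-j}O_k^jd_k.$$
The required identity follows by telescoping. Each power $O_k^j$ is a shuffle, so
$$\sum_kc_k\ge\frac18\cdot\frac{5\tau}6-\frac\tau2\sum_{j\ge2}4^{-j}=\frac\tau{16}=3N\eta.$$
This proves Claim I.

We now realize this martingale on $[0,1]$ piece by piece, while answering the calls. Put $n_k=\max\{1,\lfloor c_k/\eta\rfloor\}$. The *stages* are the pairs $(k,l)$ with $1\le k\le N$ and $1\le l\le n_k$, in lexicographic order. A stage is *active* if $c_k\ge\eta$, and then $c_k/n_k\ge\eta$. There are at least $\sum_k(c_k/\eta-1)\ge2N$ active stages.

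Choose independent random variables $\rho,U_1,\dots,U_N$ on $[0,1]$, with $\rho$ uniform on $\{\pm1\}$ and $U_k$ uniform on $\{1,\dots,n_k\}$. We maintain a point $\xi\in L^2(E)$, finite sets $I_+,I_-\subset L^2(E)$, and a finite list of *recorded* elements of $L^2(E^*)$. Initially $\xi=0$, and the sets and the list are empty.

At stage $(k,l)$ we define an $\Omega$-valued variable $\omega_k$ on the set $A=\{U_k=l\}$. Let $\mathcal P$ be the partition of $A$ generated by $\rho$, all the $U_j$, and $\omega_{<k}=(\omega_1,\dots,\omega_{k-1})$. Let $\mathcal T$ consist of the constant $1$ and the functions $\langle\gamma(\cdot),v\rangle$, where $\gamma$ is recorded and $v$ is a value of $d_k$ or $e_k$. Lemma 7 gives a map $w:A\to\Omega$ with
$$\int_{P\cap\{w=\alpha\}}\phi=\frac1{|\Omega|}\int_P\phi\qquad(P\in\mathcal P,\ \alpha\in\Omega,\ \phi\in\mathcal T). \tag{11}$$

The *candidates* are the finitely many maps obtained from this one by applying a permutation of $\Omega$ separately on each $P\in\mathcal P$. They all satisfy (11). For a candidate $w$ and a fixed sign $\sigma$, set
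$$D(w)=1_A\,d_k(\omega_{<k},w),$$
$$V(w)=1_A\Big(1_{\{\rho=\sigma\}}e_k(\omega_{<k},w)+\tfrac12\,1_{\{\rho=-\sigma\}}d_k(\omega_{<k},w)\Big).$$

**Claim II.** *Every functional recorded before this stage vanishes at $D(w)$ and $V(w)$. Moreover,*
$$2V(w)-D(w)\in\operatorname{conv}\{V(w'):w'\text{ is a candidate}\}.$$

The first assertion follows from (11), because $d_k$ and $e_k$ have mean zero in their last variable.

For the second, the permutations on different sets $P$ can be chosen independently, so we may work on one $P$. There the convex hull contains $0$, which is the average over all permutations. If $\rho=-\sigma$ on $P$, then $2V(w)-D(w)=0$ on $P$. If $\rho=\sigma$, it equals $\frac12(O_ke_k)(\omega_{<k},w)$. This is $\frac12V(w')$ for another candidate $w'$, since $\omega_{<k}$ is constant on $P$. Claim II follows.

Suppose now that the stage is active and that the method has a next call $(\sigma,f)$. For each candidate $w$, let $b(w)$ minimize $f$ on $\operatorname{conv}(I_\sigma\cup\{\xi+V(w)\})$, and put
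$$\Lambda_w(x)=\langle\nabla f(b(w)),x-b(w)\rangle.$$

**Claim III.** *For some candidate $w$, the function $\Lambda_w$ is nonnegative on $I_\sigma\cup\{\xi+V(w),\,\xi+D(w)\}$.*

For every candidate, optimality gives $\Lambda_w\ge0$ on $I_\sigma\cup\{\xi+V(w)\}$. Choose $w$ to *maximize* $f(b(w))$, breaking ties by maximizing $\Lambda_w(\xi+V(w))$. We show that every candidate $w'$ satisfies
$$\Lambda_w(\xi+V(w'))\le\Lambda_w(\xi+V(w)). \tag{12}$$

If $b(w')=b(w)$, this is the tie-breaking rule. Otherwise strict convexity gives
$$\Lambda_w(b(w'))<f(b(w'))-f(b(w))\le0.$$
The point $b(w')$ is a convex combination of $\xi+V(w')$ and points of $I_\sigma$. Hence $\Lambda_w(\xi+V(w'))<0$, and (12) holds again.

By Claim II and (12),
$$\Lambda_w(\xi+2V(w)-D(w))\le\Lambda_w(\xi+V(w)).$$
Since $\Lambda_w$ is affine, this says that $\Lambda_w(\xi+D(w))\ge\Lambda_w(\xi+V(w))\ge0$. Claim III is proved.

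With this candidate, answer $b(w)$, record $\nabla f(b(w))$ and add $\xi+V(w)$ to $I_\sigma$. Then put $\omega_k=w$ on $A$ and replace $\xi$ by $\xi+D(w)$. If the stage is inactive or the method has stopped, take any candidate and perform only the last two operations.

After all stages, every call has been answered and the method has returned $\hat x$. By (11), the variables $\rho,U_1,\dots,U_N,\omega_1,\dots,\omega_N$ are independent and uniform. Hence the final point $\xi=\sum_kd_k(\omega)$ and the functional $Y=\rho\,\zeta(\omega)$ both have norm $1$. For the vectors $D$ and $V$ used at stage $(k,l)$, independence gives
$$\langle Y,D\rangle=0,\qquad\langle Y,V\rangle=\langle Y,V-\tfrac12D\rangle=\frac{\sigma c_k}{2n_k}.$$
Consequently,
$$\langle Y,\xi\rangle=0,\qquad\sigma\langle Y,v\rangle\ge\eta/2\quad\forall v\in I_\sigma. \tag{13}$$

Take unit vectors $x_0\in E$ and $x_0^*\in E^*$ with $\langle x_0^*,x_0\rangle=1$. Choose a scalar function $\chi\in L^2[0,1]$ of norm $1$ such that:

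- $Y$ and all recorded functionals vanish at $\chi x_0$;
- $Y'=\chi x_0^*$ vanishes on $I_+\cup I_-\cup\{\xi,\hat x\}$.

This is possible because only finitely many linear conditions are imposed. Define
$$x^\dagger=\xi+\chi x_0,\qquad S_\sigma=\operatorname{conv}(I_\sigma\cup\{x^\dagger\}).$$
The two polytopes contain $x^\dagger$, and $\|x^\dagger\|\le2$.

**Claim IV.** *All answers are correct for $(S_+,S_-)$, and the error of $\hat x$ is at least $\eta/3$.*

Consider a call $(\sigma,f)$ with answer $b$ and affine function $\Lambda$. By Claim III, just after that stage $\Lambda$ was nonnegative on $I_\sigma$ and at the current point $\xi$. Every later element of $I_\sigma$, and also $x^\dagger$, differs from that point by a vector annihilated by $\nabla f(b)$. This follows from Claim II and the choice of $\chi$. Thus $\Lambda\ge0$ on $S_\sigma$. Since $b\in S_\sigma$, it minimizes $f$ on $S_\sigma$.

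Let $\varepsilon=\max_\sigma\operatorname{dist}(\hat x,S_\sigma)$. Write a nearest point $s_\sigma\in S_\sigma$ as a convex combination of $I_\sigma\cup\{x^\dagger\}$, and let $t_\sigma$ be the weight of $x^\dagger$. Then
$$t_\sigma=\langle Y',s_\sigma-\hat x\rangle\le\varepsilon.$$
By (13),
$$2\varepsilon\ge\langle Y,s_+-s_-\rangle\ge(1-\varepsilon)\eta.$$
Therefore $\varepsilon\ge\eta/(2+\eta)\ge\eta/3$. □

**Corollary 13** *For a reflexive Banach space $E$, the following are equivalent:*

*(1) $E$ is a UMD space;*

*(2) $\operatorname{err}_N(L^2(E))=O(1/N)$.*

*If $E$ has UMD constant $\beta$, then $K\le5\beta^2$ in Theorem 11, for all $N$ and $m$.*

**Proof:** Combine Theorem 12 and Lemma 6. □

**Remark 14** The lower bound concerns deterministic methods in $L^2(E)$. We do not prove it for randomized methods or in $E$ itself. Within its model, it places no restriction on memory, averaging, extrapolation or the size of the resolvent parameters.

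## 4 Applications

We first combine the rate with the strong convergence of hybrid methods.

**Theorem 15** *Let $E$ be a UMD space and let (1) be solvable. There is a resolvent method whose outputs converge strongly to a solution, and for which the three residuals in (7) and (8) are $o(1/n)$ after $n$ calls to each operator. The $o(1/n)$ bound is for each fixed system.*

**Proof:** Since $E$ is superreflexive, it has a regular kernel. The hybrid method of [24] or [9] then generates points $v_k$ converging strongly to a solution $x^\dagger$, with one call to each operator per step.

Run Algorithm 10 from $v_k$ with $N=\lambda=2^k$. Theorem 11 applies with bounded $K$ and with $r=\|v_k-x^\dagger\|\to0$. Hence the outputs converge strongly to $x^\dagger$ and the residuals are $o(2^{-k})$. The first $k$ runs use at most $k+2^{k+1}$ calls to each operator. □

With $M_1=\partial g$ and $M_2=V$, this covers the bilevel variational inequality in the common-solution form considered in [9, Section 4].

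Next we give explicit kernels for two maximal monotone operators $A$ and $B$ on $L^p(\nu)$, where $\nu$ is $\sigma$-finite and $1<p<\infty$. Let $p'=p/(p-1)$ and, for real $s,t,u$ and $\mu\ge0$, put
$$W(s,t)=\big(|s|^{2p'}+|t|^{2p}\big)^{1/2},\qquad j_\mu(u)=(\mu^2+u^2)^{(p-2)/2}u,$$
with $j_0(0)=0$. The function $W$ is $C^1$, it is $C^2$ away from the origin, and
$$|W_s|\le p'W^{1/p},\qquad|W_t|\le pW^{1/p'}.$$
Its mixed homogeneity is that of the Bellman function of Nazarov and Treil [20]. Smoothed powers similar to the kernels below are used for $\ell^p$ regression in [4].

Fix $\kappa>0$. Start from $s_0=0\in L^{p'}$ and $t_0=0\in L^p$, and iterate as follows, applying scalar functions pointwise:
$$\begin{cases}
\mu_n=W(s_{n-1},t_{n-1})^{1/p},\qquad(x_n,y_n)=\kappa\nabla W(s_{n-1},t_{n-1}),\\[2pt]
\Psi_n(a)=\frac1p\int(\mu_n^2+|a-x_n|^2)^{p/2}\,d\nu,\\[2pt]
a_n=R_A[\Psi_n+\langle y_n,\cdot\rangle],\qquad a_n^*=-j_{\mu_n}(a_n-x_n)-y_n,\\[2pt]
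b_n=R_B[\Psi_n-\langle y_n,\cdot\rangle],\qquad b_n^*=-j_{\mu_n}(b_n-x_n)+y_n,\\[2pt]
s_n=s_{n-1}-a_n^*-b_n^*,\qquad t_n=t_{n-1}+a_n-b_n.
\end{cases}\tag{14}$$
Here $\mu_n,x_n\in L^p$, $y_n\in L^{p'}$, $a_n^*\in A(a_n)$ and $b_n^*\in B(b_n)$. The kernel $\Psi_n$ is regular, because it is the restriction of $\frac1p\|\cdot\|^p$ to an affine subspace of $L^p(\nu;\mathbb R^2)$. Bars will denote averages over the first $N$ steps.

**Theorem 16** *There is $\kappa>0$, depending only on $p$, such that (14) has the following properties for every $N\ge1$.*

*(1) If $w\in A(x^\dagger)$ and $-w\in B(x^\dagger)$, then*
$$\|\bar a-\bar b\|_p\le\frac\Theta N,\qquad\|\bar a^*+\bar b^*\|_{p'}\le\frac{\Theta^{p-1}}N,$$
*where $\Theta=\max\{2\|x^\dagger\|_p/\kappa,\ (2\|w\|_{p'}/\kappa)^{1/(p-1)}\}$.*

*(2) If $A=\partial\varphi$ and $B=\partial\psi$ for proper convex lower semicontinuous functions, then for every $x$,*
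$$\varphi(\bar a)+\psi(\bar b)\le\varphi(x)+\psi(x)+\frac{\kappa^{1-p}\|x\|_p^p}N.$$

**Proof:** For real $s,t,u,v$ put $\mu=W(s,t)^{1/p}$ and $\Delta=(j_\mu(u)+j_\mu(v),\,u-v)$. We claim that, for some $\kappa>0$,
$$\kappa\big[W((s,t)+\Delta)-W(s,t)-\nabla W(s,t)\cdot\Delta\big]\le uj_\mu(u)+vj_\mu(v). \tag{15}$$
Both sides are multiplied by $c^p$ under the substitution $(s,t,u,v)\mapsto(c^{p-1}s,ct,cu,cv)$, $c>0$. We may therefore assume that $\mu\in\{0,1\}$. Let $R=\max\{|u|,|v|\}$.

If $\mu=1$ and $R$ is below a small constant, Taylor's formula near the compact curve $\{W=1\}$ bounds the bracket by a multiple of $R^2$. The right side is then at least a positive multiple of $R^2$. In the remaining cases, the bracket is at most a multiple of $R^p$ and the right side is at least a positive multiple of $R^p$. All constants depend only on $p$, which proves (15).

Apply (15) pointwise with $u=a_n-x_n$ and $v=b_n-x_n$, and integrate:
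$$\kappa\int\big[W(s_n,t_n)-W(s_{n-1},t_{n-1})\big]d\nu\le-\langle a_n^*,a_n\rangle-\langle b_n^*,b_n\rangle.$$
Put $T=(\int W(s_N,t_N)\,d\nu)^{1/p}$. Then $\|t_N\|_p\le T$ and $\|s_N\|_{p'}\le T^{p-1}$. Summation gives, for every $x$,
$$\sum_{n=1}^N\big[\langle a_n^*,a_n-x\rangle+\langle b_n^*,b_n-x\rangle\big]\le T^{p-1}\|x\|_p-\kappa T^p. \tag{16}$$

In case (1), monotonicity shows that the left side at $x=x^\dagger$ is at least $\langle w,t_N\rangle\ge-\|w\|_{p'}T$. Hence $T\le\Theta$, which gives both estimates.

In case (2), the right side of (16) is at most $\kappa^{1-p}\|x\|_p^p$. The subgradient inequality and convexity finish the proof. □

**Remark 17** For problem (2) one takes $w=0$, and the resulting rate $1/N$ is optimal in $L^p[0,1]$. Indeed, independent Gaussian variables span an isometric copy of $L^2[0,1]$ in that space. Kernels restrict to kernels on this subspace, and replacing an output by its nearest point in the subspace at most doubles the error. Theorem 12 with $E=\mathbb R$ gives $\operatorname{err}_N(L^p[0,1])\ge1/(576N)$.

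Finally, uniform convexity and smoothness allow every slower power rate. The following interpolation construction is in the spirit of Pisier's superreflexive space without the UMD property [23].

**Example 18** *For every $\theta\in(0,1)$ there is a uniformly convex and uniformly smooth space $X$ for which $\operatorname{err}_N(X)$ is of exact order $N^{-\theta}$.*

Let $H_n$ be the complex Hilbert space with an orthonormal basis $(\mathbf e_\alpha)$ indexed by the sign sequences of length less than $n$. For $\omega\in\{\pm1\}^n$ put
$$d_k(\omega)=\omega_k\mathbf e_{(\omega_1,\dots,\omega_{k-1})},\qquad P=\sum_kd_k,\qquad Q=\sum_k(-1)^kd_k.$$
Let $F_n$ be the same vector space with $\|v\|_{F_n}=\max_\omega|Q(\omega)\cdot v|$. This is a norm, by the linear independence of the Haar functions. Define $E_n=[F_n,H_n]_\theta$ by complex interpolation.

Cancellation of alternating signs gives $|Q(\omega')\cdot P(\omega)|\le2$. Since $\|P(\omega)\|_{H_n}=\sqrt n$, we have $\|P(\omega)\|_{E_n}\le2n^{\theta/2}$.

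The functional $v\mapsto Q(\omega)\cdot v$ has norm at most $1$ on $F_n$ and $\sqrt n$ on $H_n$, and it takes the value $n$ at $Q(\omega)$. Thus $\|Q(\omega)\|_{E_n}\ge n^{1-\theta/2}$, and so $\tau_n(E_n)\ge n^{1-\theta}/2$.

On any tree of height $N$, consider the linear operator
$$Z\mapsto\sum_kO_k\big(\mathbb E[Z|\mathcal F_k]-\mathbb E[Z|\mathcal F_{k-1}]\big).$$
Its $L^2$ norm is at most $2N$ for $F_n$-valued functions and at most $1$ for $H_n$-valued functions. Interpolation gives $\tau_N(E_n)\le(2N)^{1-\theta}$.

Let $E$ be the $\ell^2$-sum of the spaces $E_n$, regarded as a real space, and let $X=L^2(E)$. This is a complex interpolation space with a Hilbert space as one endpoint, so it is uniformly convex and uniformly smooth (see [11], and use duality). We have
$$\tfrac12N^{1-\theta}\le\tau_N(E)\le2N^{1-\theta},$$
and Theorem 12 yields
$$\frac1{576}N^{-\theta}\le\operatorname{err}_N(X)\le20N^{-\theta}.$$
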